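# A Short Proof of the Filtering Guarantee for Adaptive Loss Truncation with Batch Increment

Claude

*Autonomous unpublished manuscript*

## Abstract

ALTBI (Cho et al., 2025) is an outlier detection method that trains on growing mini-batches and discards samples with large losses. Its main guarantee says that, with high probability, the truncated loss keeps a number of inliers proportional to the mini-batch size and a bounded number of outliers. We prove this guarantee in a few lines. The outlier bound is a deterministic consequence of the hypothesis, and the inlier bound concerns a single binomial variable. A lower bound on the mini-batch size is missing from the original statement. We give the necessary and sufficient one, so the proof covers every instance in which the guarantee is true. The companion claim, that the inlier risk decreases, is false as printed. We give a counterexample, and a short direct proof under the conditions that the original argument uses without stating them.

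## 1. Introduction

**Outlier detection:** In unsupervised outlier detection, one must find the anomalous points of an unlabeled, contaminated dataset. Kim et al. (2024) observed that a generative model fits inliers earlier than outliers, and named this the *inlier-memorization (IM) effect*. Cho et al. (2025) built on it with *Adaptive Loss Truncation with Batch Increment (ALTBI)*.

Their main theoretical claim is Proposition 4.1 of arXiv:2408.09791, which we call the *filtering guarantee*. It bounds the numbers of inliers and outliers that survive truncation. From it they derive Proposition 4.2, the *risk guarantee*, which asserts that a geometrically decreasing bound on the inlier risk is preserved by each update.

**Simplification of the analysis:** The original proof of the filtering guarantee counts the inliers and outliers in a mini-batch, conditions on the labels, and then counts the survivors in each group. It uses a lemma on outlier losses, Markov's inequality, three applications of Hoeffding's inequality, a conditional Bernstein-type inequality, and a union bound over four events.

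We use Markov's inequality once and Hoeffding's inequality once, and the latter serves only to improve a constant. The hypothesis already bounds the size of the whole mini-batch, so the outliers need no probabilistic argument. The surviving inliers can be counted in one stage.

Neither guarantee holds in the full generality of its printed statement. For the filtering guarantee, the only obstruction is that a small mini-batch may retain no inlier. The risk guarantee can fail for every mini-batch size and every learning rate, so we prove a corrected version.

Section 2 reviews earlier work and Section 3 describes the setting. Section 4 states the results, Section 5 concludes, and Appendix A contains the proofs. Our contributions are:

- A short proof of the filtering guarantee on its exact range of validity, using only one of the three original assumptions.
- A direct proof of a corrected risk guarantee, covering every learning rate that the original argument admits.
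- A four-point example showing that both statements need correction.

## 2. Related works

We begin with analyses of loss truncation. Dash (Xu et al., 2021) combined a decreasing threshold with geometrically growing mini-batches, and Cho et al. (2025) adapted its proof. IMBoost (Kang et al., 2026) quotes a form of the risk guarantee without reproving it and extends the analysis to active learning. Kim and Kim (2026) study a different question, namely why the IM effect arises in autoencoders. We know of no earlier simplification of the proof of Cho et al. We keep two of their ingredients: Markov's inequality for the square root of the loss, and the standard descent inequality under the Polyak–Łojasiewicz condition (Polyak, 1963; Karimi et al., 2016).

The other tools are also known. Wang (2026) applies Hoeffding's inequality directly to retained counts, and conditions on the retained sample size, in trimmed conformal prediction. The formula for $E[1/(N+1)]$ with binomial $N$ is classical (Chao and Strawderman, 1972). Shah et al. (2020) show that selecting small losses can create spurious minima. Our relative bias condition follows the theory of biased stochastic gradients (Ajalloeian and Stich, 2020).

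## 3. Detailed description of the setting

### 3.1 Preliminaries

**Notations and definitions.** The data distribution is $P_*=(1-\alpha)P_i+\alpha P_o$ with $\alpha\in(0,1)$, where the inlier law $P_i$ and the outlier law $P_o$ have disjoint supports. The loss $l(\theta;x)\in[0,1]$ is differentiable in $\theta\in\Theta\subset\mathbb R^d$. Its means under $P_i$ and $P_o$ are $L_i(\theta)$ and $L_o(\theta)$, and $\min_\Theta L_i=0$.

**Brief review of ALTBI.** Fix an integer $n_0\ge1$ and a number $\gamma>1$. Update $t\ge1$ draws a mini-batch of size $n_t=\lfloor n_0\gamma^{t-1}\rfloor$ and sets $\tau_t=L_i(\theta_{t-1})$. A sample $x$ is *retained* if $l(\theta_{t-1};x)\le\tau_t$. Let $\mathcal A_t^\tau$ and $\mathcal B_t^\tau$ be the retained inliers and outliers, counted with multiplicity. The update is
$$\theta_t=\theta_{t-1}-\eta g_t,$$
where $g_t$ is the average of $\nabla l(\theta_{t-1};x)$ over the retained samples. We set $g_t=0$ if there are none.

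As in the proofs of Cho et al., the mini-batch consists of fresh independent draws from $P_*$. All probabilities are conditional on $\theta_{t-1}$.

### 3.2 Relationship between inlier risk and mini-batch size

Both guarantees assume that, for constants $0<a_1<a_2<1$,
$$a_1\le L_i(\theta_{t-1})\le a_2\gamma^{-(t-1)}.\tag{1}$$
Comparing the two ends gives $\gamma^{t-1}\le a_2/a_1$, and hence
$$n_0\le n_t\le (a_2/a_1)\,n_0.\tag{2}$$
This is the whole argument for the outlier bound. The ratio $a_2/a_1$ also appears in the original constant, so using (2) introduces no new dependence (see Remark 1).

## 4. Theoretical analysis

We first list the assumptions of Cho et al.

**Assumption 1 (IM effect).** For some $a_3\in(0,1-a_2)$, we have $L_o(\theta)-L_i(\theta)\ge a_3$ whenever $L_i(\theta)\in[a_1,a_2]$.

**Assumption 2 (Gradients).** There are $G,L,\mu>0$ such that, on $\Theta$, $\|\nabla l(\theta;x)\|\le G$ for all $x$, the map $\nabla L_i$ is $L$-Lipschitz, and $\|\nabla L_i\|^2\ge2\mu L_i$.

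**Assumption 3 (Loss distribution).** For some $c\in(0,1)$ and all $\theta$,
$$\bigl[E_{P_i}\sqrt{l(\theta;X)}\bigr]^2\le(1-c)L_i(\theta).$$

### 4.1 The filtering guarantee

Let $p_t$ be the probability that one draw is a retained inlier. For $\delta\in(0,1)$, put
$$p=(1-\alpha)\bigl(1-\sqrt{1-c}\bigr),\qquad \varepsilon=\sqrt{\frac{\log(1/\delta)}{2n_0}},$$
and define two positive constants, independent of $t$:
$$c_1=\max\Bigl\{\frac{a_1}{a_2n_0},\ p-\varepsilon\Bigr\},\qquad c_2=\frac{a_2}{a_1}.$$
The following is the main result. Its proof is in Appendix A.1.

**Proposition 1.** *Suppose that (1) and Assumption 3 hold. Then $p_t\ge p$. If*
$$(1-p_t)^{n_t}\le\delta,\tag{3}$$
*then with probability at least $1-\delta$,*
$$|\mathcal A_t^\tau|\ge c_1n_t\quad\text{and}\quad|\mathcal B_t^\tau|\le c_2n_0.$$
*If (3) fails, this conclusion is false for every choice of positive constants.*

Since $(1-p_t)^{n_t}\le e^{-pn_0}$, condition (3) holds whenever $n_0\ge p^{-1}\log(1/\delta)$. The original proof also needs $n_0$ to be large: its inlier constant contains factors $1-C_1$ and $1-C_2$, where $C_1$ and $C_2$ are of order $\sqrt{\log(2/\delta)/n_0}$.

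**Remark 1 (Constants).** The original statement asserts only that constants exist. Its proof, with failure probability $4\delta$, gives
$$C_3=c(1-\alpha)(1-C_1)(1-C_2),\qquad C_4=\frac{8\alpha(1+C_2)a_2}{a_1a_3}+\frac13\log\frac1\delta$$
for the inliers and outliers respectively, where $\alpha C_2\ge\varepsilon$.

The factor $\alpha$ in $C_4$ is easy to recover. The count $|\mathcal B_t^\tau|$ is binomial with success probability at most $\alpha$. By Hoeffding's inequality and (2), we may replace $c_2$ by $(\alpha+\varepsilon)a_2/a_1\le C_4/8$, with total failure probability $2\delta$.

As $n_0\to\infty$, our $c_1$ tends to $p\ge c(1-\alpha)/2$, while $C_3$ tends to $c(1-\alpha)$. The difference comes from a slip in the original Markov step, which yields $1-\sqrt{1-c}$ and not $c$. For example, inlier losses $0,\theta^2/4,\theta^2$ with probabilities $0.4,0.5,0.1$ satisfy Assumption 3 with $c=41/90$. For $\theta\ne0$, an inlier is then retained with probability $0.4<c$.

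### 4.2 The risk guarantee

Cho et al. claim that, under (1) and Assumptions 1–3, some $\eta>0$ gives $L_i(\theta_t)\le a_2\gamma^{-t}$ with probability at least $1-\delta$. Define the *truncation bias*
$$\beta_t=\bigl\|E_{P_i}[\nabla l(\theta_{t-1};X)\mid X\text{ retained}]-\nabla L_i(\theta_{t-1})\bigr\|.$$
Their variance calculation drops the cross terms between retained inliers, which amounts to assuming $\beta_t=0$. Their argument also uses smoothness along the update segment, the bound $\eta\le1/L$, and
$$\frac1\mu\Bigl(1-\frac1{2\gamma}\Bigr)\le\eta\le\frac{a_2C_3}{4\gamma G^2\bigl(5/(\delta n_0)+C_4\bigr)}.\tag{4}$$
Here $C_3$ and $C_4$ are evaluated at $\delta/5$, with $C_1,C_2<1$. The interval (4) is not shown to be nonempty.

The next result allows any bias and does not use the counting bounds of Proposition 1. Put
$$e_t=\beta_t+\frac{2G\alpha}{\alpha+p}+G\sqrt{\frac{2}{\delta pn_t}},\qquad K=\frac{8G^2}{p}\Bigl(\frac{\alpha a_2}{a_1}+\frac1{\delta n_0}\Bigr).$$

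**Proposition 2.** *Suppose that (1) and Assumptions 2 and 3 hold, that $0<\eta\le1/L$, and that the segment from $\theta_{t-1}$ to $\theta_t$ lies in $\Theta$ almost surely. Then with probability at least $1-\delta$,*
$$L_i(\theta_t)\le(1-\eta\mu)\tau_t+\frac\eta2e_t^2.\tag{5}$$
*On this event, $L_i(\theta_t)\le a_2\gamma^{-t}$ in each of the following cases:*

*(a) $\beta_t=0$ and $\frac1\mu\bigl(1-\frac1{2\gamma}\bigr)\le\eta\le\frac{a_2}{\gamma K}$;*

*(b) for some $\lambda\in(0,1)$, $e_t^2\le2\lambda\mu\tau_t$ and $\eta\mu(1-\lambda)\ge1-1/\gamma$.*

Since $C_3\le2p$ and $C_4\ge8\alpha a_2/a_1$, the interval in (a) contains (4). Case (a) therefore covers everything that the original argument establishes.

Case (b) permits bias. Suppose that $\beta_t^2\le2\kappa\mu\tau_t$ with $0\le\kappa<\lambda<1$. For small $\alpha$ and large $n_0$, the last two terms of $e_t$ sum to at most $(\sqrt\lambda-\sqrt\kappa)\sqrt{2\mu a_1}$. Then (b) holds with $\eta=1/L$ whenever $1-1/\gamma\le(1-\lambda)\mu/L$.

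### 4.3 Further discussions: Necessity of the corrections

**Proposition 3.** *For every $\alpha\in(0,1)$, there is a model satisfying Assumptions 1–3 with the following properties, for all $n_0\ge1$, $\gamma>1$ and $\eta>0$.*

*(i) Under (1), $p_t=(1-\alpha)/2$, so (3) fails for small $\delta$.*

*(ii) Under (1), a retained sample is an outlier with probability exactly $\alpha$.*

*(iii) For some $\theta_0$ satisfying (1), $L_i(\theta_1)>a_2/\gamma$ with probability one.*

Part (i) shows that (3) does not follow from the assumptions. Part (ii) shows that the filtering guarantee does not force the share of outliers to decrease. The upper bound on that share does decrease with $t$, but (1) confines $t$ to a bounded range.

Part (iii) refutes the risk guarantee as printed. The model has $\beta_t^2=2\mu\tau_t$, so the requirement $\kappa<1$ above cannot be relaxed to $\kappa\le1$.

## 5. Concluding remarks

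The filtering guarantee for ALTBI follows from the size bound (2) and one binomial count. The risk guarantee needs additional hypotheses, and under them it follows from one second-moment estimate. These results concern the idealized threshold $\tau_t=L_i(\theta_{t-1})$ and do not bear on the experiments of Cho et al., which use an empirical quantile. It would be useful to find checkable conditions on a generative model that control the truncation bias for that rule.

## A. Proof of theoretical results

We use Hoeffding's (1963) inequality in the following form. If $S\sim\mathrm{Bin}(n,q)$ and $\varepsilon>0$, then each of $P(S\le n(q-\varepsilon))$ and $P(S\ge n(q+\varepsilon))$ is at most $e^{-2n\varepsilon^2}$.

### A.1 Proof of Proposition 1

**(i) Lower bound of $|\mathcal A_t^\tau|$.** Since $\tau_t>0$, Markov's inequality and Assumption 3 give
$$P_i\bigl(l(\theta_{t-1};X)>\tau_t\bigr)\le\frac{E_{P_i}\sqrt{l(\theta_{t-1};X)}}{\sqrt{\tau_t}}\le\sqrt{1-c}.$$
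Thus $S=|\mathcal A_t^\tau|\sim\mathrm{Bin}(n_t,p_t)$ with $p_t\ge p$. By (2), $0<a_1n_t/(a_2n_0)\le1$ and $n_t\ge n_0$. Hence (3) and Hoeffding's inequality give, respectively,
$$P\Bigl(S<\frac{a_1}{a_2n_0}n_t\Bigr)=P(S=0)\le\delta,\qquad P\bigl(S<(p-\varepsilon)n_t\bigr)\le e^{-2n_0\varepsilon^2}=\delta.$$
One of these two events is $\{S<c_1n_t\}$. If (3) fails, then $P(S=0)>\delta$, so no positive $c_1$ works.

**(ii) Upper bound of $|\mathcal B_t^\tau|$.** By (2), $|\mathcal B_t^\tau|\le n_t\le c_2n_0$ always. $\square$

### A.2 Proof of Proposition 2

Write $v=\nabla L_i(\theta_{t-1})$ and $m=E_{P_*}[\nabla l(\theta_{t-1};X)\mid X\text{ retained}]$. Since $p_t\ge p$, a retained draw is an outlier with probability at most $\alpha/(\alpha+p)$. All per-sample gradients have norm at most $G$, so
$$\|m-v\|\le\beta_t+\frac{2G\alpha}{\alpha+p}.$$

The number $N$ of retained samples is $\mathrm{Bin}(n_t,q)$ with $q\ge p$. Given which indices are retained, their gradients are independent with mean $m$. Therefore
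$$E\bigl[\|g_t-m\|^2\mid N\bigr]\le\frac{G^2}{\max(N,1)}\le\frac{2G^2}{N+1},$$
where the case $N=0$ uses $g_t=0$. The identity $\frac1{k+1}\binom nk=\frac1{n+1}\binom{n+1}{k+1}$ gives
$$E\frac1{N+1}=\frac{1-(1-q)^{n_t+1}}{(n_t+1)q}\le\frac1{pn_t}.$$
By Markov's inequality, $\|g_t-m\|^2\le2G^2/(\delta pn_t)$ with probability at least $1-\delta$. On this event $\|g_t-v\|\le e_t$. Assumption 2 and $\eta L\le1$ then give
$$
\begin{aligned}
L_i(\theta_t)&\le\tau_t-\eta\langle v,g_t\rangle+\frac\eta2\|g_t\|^2\\
&=\tau_t-\frac\eta2\|v\|^2+\frac\eta2\|g_t-v\|^2\le(1-\eta\mu)\tau_t+\frac\eta2e_t^2,
\end{aligned}
$$
which is (5).

In case (a), use $(x+y)^2\le2x^2+2y^2$ and $(\alpha/(\alpha+p))^2\le\alpha/p$, followed by $\gamma^{t-1}\le a_2/a_1$ and $2n_t\ge n_0\gamma^{t-1}$. This gives
$$e_t^2\le\frac{8G^2}{p}\Bigl(\alpha+\frac1{2\delta n_t}\Bigr)\le K\gamma^{-(t-1)}.$$
By (1) and the bounds on $\eta$, each term on the right of (5) is at most $a_2\gamma^{-t}/2$.

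In case (b), the right side of (5) is at most $(1-\eta\mu(1-\lambda))\tau_t\le\tau_t/\gamma\le a_2\gamma^{-t}$. $\square$

### A.3 Proof of Proposition 3

Let $\Theta=[-1,1]$. Let $P_i$ be uniform on $\{0,1\}$ and $P_o$ uniform on $\{2,3\}$, and set
$$l(\theta;0)=0,\qquad l(\theta;1)=\theta^2,\qquad l(\theta;2)=0,\qquad l(\theta;3)=1.$$
Then $L_i(\theta)=\theta^2/2$ and $L_o(\theta)=1/2$. Assumption 1 holds with $a_2=a_3=1/4$ and any $a_1\in(0,1/4)$. Assumption 2 holds with $G=2$ and $L=\mu=1$, and Assumption 3 holds with $c=1/2$.

Under (1) we have $\theta_{t-1}\ne0$, so exactly the points $0$ and $2$ are retained. Their probabilities are $(1-\alpha)/2$ and $\alpha/2$, which proves (i) and (ii).

Both retained points have zero gradient. Hence $g_t=0$ and $\beta_t^2=\theta_{t-1}^2=2\mu\tau_t$. Taking $\theta_0=1/\sqrt2$ gives $L_i(\theta_1)=L_i(\theta_0)=a_2>a_2/\gamma$, which proves (iii). $\square$

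**Remark 2.** Requiring $\Theta=\mathbb R^d$ would exclude this example only by making the hypotheses unsatisfiable. On $\mathbb R^d$, Assumption 2 gives $L_i(\theta+\nabla L_i(\theta)/L)\ge(1+\mu/L)L_i(\theta)$. Iterating and using $L_i\le1$ forces $L_i\equiv0$, which contradicts (1).
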